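# Exact AND rules for compound conditionals and a characterization of the biconditional event

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilities of two conditional events usually confine the prevision of their conjunction to an interval. For $A|B$ and $B|A$, whose conjunction is the biconditional event, they determine it through the Hamacher product. We ask which functions can be imposed in this way by logical dependencies. The two premises may be arbitrary Boolean compounds of conditional events, and we require that every pair of previsions in $[0,1]^2$ be coherent for them. We prove that exactly seventeen functions occur, and that the only t-norms among them are the product and the Hamacher product. Moreover, the Hamacher product occurs only when the premises are $A|B$ and $B|A$ for some events $A,B$. The classification rests on a reduction theorem: a partition into at least four possible compound conditionals whose previsions have two degrees of freedom satisfies the same polynomial identities as a partition built on three constituents.

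## 1. Introduction

Sanfilippo, Pfeifer, Over and Gilio [13] study centering for conditional events, that is, the inference from $X=A|H$ and $Y=B|K$ to the iterated conditional $Y|X$. Let $x,y,z$ be the previsions of $X$, $Y$ and $X\wedge Y$. When $x>0$, the conclusion has prevision $z/x$. Under logical independence, $z$ can be any number between $\max\{x+y-1,0\}$ and $\min\{x,y\}$. Consider, however, the sentence:

> If the alarm rings then there is a fire, and if there is a fire then the alarm rings.

It has the form $(A|B)\wedge(B|A)$, which is shown in [13] to be the biconditional event $AB|(A\vee B)$. Here $x$ and $y$ can still be chosen freely, but coherence leaves a single value for $z$, the Hamacher product [6, 13]:
$$
T_H(x,y)=\frac{xy}{x+y-xy},\qquad T_H(0,0)=0 .
$$
Incompatible antecedents likewise force the product $T_P(x,y)=xy$ [7]. We call a function which is forced in this way on the whole unit square an *exact AND rule*.

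Which exact AND rules exist? The premises may be conjunctions, disjunctions and negations of any number of conditional events, with any logical dependencies, so one might expect infinitely many. We show that there are seventeen (Theorem 2). Up to negating and exchanging the premises, they are $T_P$, $T_H$ and two further algebraic functions, both obtained with the premise $(A|B)\vee(B|A)$. We then show that the rule $T_H$ determines the premises: they must be the two halves of a biconditional (Theorem 3).

The closest earlier results fix a logical dependency and compute the coherent values of $z$. Besides [6, 7, 13], see [8], where the coherent values for logically independent events and for a common consequent are represented by Frank t-norms. There the t-norm describes one admissible choice of $z$. Here it must be the only choice, and the dependency is the unknown. We use the Boolean algebra of conditionals of Flaminio, Godo and Hosni [5] and its connection with conditional random quantities [3, 4]. The underlying calculus goes back to van Fraassen [15] and McGee [11]. The resulting distribution on rankings is the Plackett–Luce model [9, 12]. Sturmfels and Welker [14] studied the polynomial identities among the probabilities of its individual rankings, whereas we need the identities among sums over arbitrary sets of rankings.

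Section 2 fixes the framework and Section 3 proves the reduction to three constituents. Section 4 determines the exact AND rules, and Section 5 characterizes the biconditional event. Section 6 returns to centering, and Section 7 lists some open questions.

## 2. Some preliminaries

### 2.1. Compound conditionals and coherent assessments

Let $N$ be the set of the $m$ constituents generated by finitely many events. Events are subsets of $N$, and logical dependencies are expressed by which constituents are present. A *ranking* is an ordering $\pi=\pi_1\cdots\pi_m$ of $N$.

Following [5], we identify $A|H$, where $H\ne\emptyset$, with the set of rankings in which the first element of $H$ belongs to $A$. Conjunction, disjunction and negation are the set operations. A ranking $\pi$ is the conjunction of the conditional events $\pi_k|(\pi_k\vee\dots\vee\pi_m)$. Hence the Boolean compounds of conditional events, or *compound conditionals*, are all the sets of rankings. A compound is *possible* if it is nonempty.

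A full conditional probability $P$ on the subsets of $N$ assigns to a compound $X$ the prevision
$$
\mathbb P(X)=\sum_{\pi\in X}\ \prod_{k=1}^m P(\pi_k\,|\,\pi_k\vee\dots\vee\pi_m). \tag{1}
$$
By [4], formula (1) agrees with $P$ on conditional events. It also agrees with the previsions of their conjunctions and disjunctions defined as conditional random quantities; see [3] for general compounds. We call an assessment on compound conditionals *coherent* if it is given by (1) for some $P$.

Conditioning events may have probability zero. Every $P$ is described by an ordered partition $(N_1,\dots,N_s)$ of $N$ into *layers* and by positive weights $w=(w_i)_{i\in N}$ (see [2]). Namely, $P(\cdot|H)$ is proportional to $w$ on $H\cap N_l$, where $N_l$ is the first layer which meets $H$, and is zero elsewhere.

**Definition 1.** A pair $(X,Y)$ of compound conditionals is *exact* if the coherent assessments $(x,y,z)$ on $\{X,Y,X\wedge Y\}$ form the graph of a function $F:[0,1]^2\to[0,1]$. We then call $F$ an *exact AND rule*.

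**Remark 1.** Definition 1 requires every $(x,y)\in[0,1]^2$ to be coherent. An inclusion $X\subseteq Y$ gives $z=\min\{x,y\}$, but it also forces $x\le y$, so such a pair is not exact.

### 2.2. Faces and colours

The *face* $Q$ with layers $(N_1,\dots,N_s)$ is the set of rankings which list first $N_1$, then $N_2$, and so on. Its *dimension* is $m-s$. These are the faces of the permutohedron. For the full conditional probability with these layers and weights $w$, a ranking $\pi\in Q$ has prevision
$$
p_\pi(w)=\prod_{i\in N}\frac{w_i}{\sum_{j\in U(\pi,i)}w_j}, \tag{2}
$$
where $U(\pi,i)$ consists of $i$ and the elements which follow $i$ in its layer. Rankings outside $Q$ have prevision zero.

A face of dimension one is an *edge*. It consists of two rankings which differ by exchanging two consecutive elements. Every face is connected by its edges. A face of dimension two is a *square* (two layers of size two) or a *hexagon* (one layer of size three).

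If $S$ is a nonempty proper subset of a layer of $Q$, the *facet* $Q_S$ consists of the rankings of $Q$ in which $S$ occupies the last places of that layer. We write $Q_i$ for $Q_{\{i\}}$.

We regard a partition of all rankings into possible compound conditionals as a *colouring*. For a colour $\gamma$ and a given face $Q$, let $p_\gamma(w)$ be the sum of (2) over the rankings of $Q$ with colour $\gamma$. Let $V(Q)$ be the smallest algebraic set which contains all the vectors $(p_\gamma(w))_\gamma$. We write $V$ when $Q$ is the set of all rankings. Thus $\dim V$ is the number of degrees of freedom of the previsions of the colours.

**Lemma 1.**

1. $V(Q)$ is irreducible, and $V(Q')\subseteq V(Q)$ for every face $Q'\subseteq Q$.
2. $p_\gamma$ vanishes on $V(Q)$ if and only if $\gamma$ does not occur in $Q$.
3. If at least three colours occur in $Q$, then $\dim V(Q)\ge2$.

*Proof.* The set $V(Q)$ is irreducible because it has a rational parametrization. Multiply the weights in the $l$-th layer of $Q'$ by $\varepsilon^l$ and let $\varepsilon\to0$. Then (2) for $Q$ tends to (2) for $Q'$, which gives the inclusion. The second assertion holds because (2) is positive.

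For the third, $Q$ has an edge $e$ with two colours. Then $V(e)$ is a line on which the prevision of a third colour vanishes. So the irreducible set $V(Q)$ strictly contains a line. ∎

In particular, a polynomial identity which holds for all positive probabilities holds for all coherent assessments.

### 2.3. Orders of vanishing

Fix a face $Q$ and a vector $h\in\mathbb R^N$, and replace each $w_i$ by $\varepsilon^{h_i}w_i$. As $\varepsilon\to0^+$, expression (2) is asymptotic to a positive constant times $\varepsilon^{v_h(\pi)}$, where
$$
v_h(\pi)=\sum_{i\in N}\Big(h_i-\min_{j\in U(\pi,i)}h_j\Big).
$$
Positive terms cannot cancel. Hence, for a colour $\gamma$ occurring in $Q$, the prevision $p_\gamma$ has *order* $v_h(\gamma)$ equal to the minimum of $v_h(\pi)$ over the rankings of $Q$ with that colour. This is a continuous function of $h$.

For a facet $Q_S$, we write $v_S$ for $v_h$ when $h$ is the indicator of $S$. Then $v_S(\pi)$ counts the elements of $S$ which are followed, in their layer, by some element outside $S$. Let $\Gamma(S)$ be the set of colours of $Q_S$, and write $\Gamma(i)$ for $\Gamma(\{i\})$. The integer $v_S(\gamma)$ lies between $0$ and $|S|$, and
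$$
v_S(\gamma)=0\iff\gamma\in\Gamma(S),\qquad
v_S(\gamma)=|S|\iff\gamma\notin\bigcup_{i\in S}\Gamma(i). \tag{3}
$$
Note also that $\Gamma(S)$ meets $\Gamma(i)$ for each $i\in S$, because $Q_S$ meets $Q_i$.

## 3. Reduction to three constituents

In this section we show that a colouring with two degrees of freedom displays all its colours on one square or hexagon. Call a face *critical* if it has dimension at least three, exactly four colours occur in it, and each of its facets has at most two colours.

The first lemma uses the basic observation of tropical geometry: in a vanishing sum, the least order is attained at least twice (see [10]).

**Lemma 2.** *Let $Q$ be critical, with $\dim V(Q)\le2$. Then every facet $Q_S$ satisfies*
$$
|\Gamma(S)|=2\ \Longrightarrow\ \Big|\bigcup_{i\in S}\Gamma(i)\Big|\ne3. \tag{4}
$$

*Proof.* Let $e$ be an edge of $Q$ with two colours $a,b$, and let $c,d$ be the other colours. Suppose that $e$ exchanges $i$ and $j$, with $i$ before $j$ in the ranking of colour $a$.

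Let $\mathcal H$ be the convex cone of vectors $h$ which, within each layer, increase strictly along the rankings of $e$, except that $h_i=h_j$. For $h\in\mathcal H$, only the two rankings of $e$ have order zero. Thus $v_h(c),v_h(d)>0$, and $p_a$ tends to $t=w_i/(w_i+w_j)$.

Since $\dim V(Q)\le2$, there is a nontrivial polynomial identity
$$
\sum_{\alpha,\beta}\Psi_{\alpha\beta}(p_a)\,p_c^\alpha\,p_d^\beta=0 .
$$
Choose $w$ so that $t$ is not a root of any nonzero $\Psi_{\alpha\beta}$. The nonzero terms then have orders $\alpha v_h(c)+\beta v_h(d)$, and two of these must coincide. Therefore $v_h(d)/v_h(c)$ takes finitely many values on $\mathcal H$. By continuity it is a constant $r(e)$.

If a facet $Q_S$ contains $e$, the indicator of $S$ lies in the closure of $\mathcal H$. Moreover $\Gamma(S)=\{a,b\}$. Hence
$$
v_S(d)=r(e)\,v_S(c),\qquad v_S(c)>0 . \tag{5}
$$
In particular, all two-coloured edges of one facet have the same ratio.

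We claim that $r(e)=1$. If $e$ lies in some facet $Q_k$, this follows from (5), since both orders there equal one. Otherwise $Q$ has only one layer $M$ with more than one element, $|M|\ge4$, and $i,j$ are the last two elements of $M$ in $e$.

Suppose that $r(e)\ne1$. Every two-coloured edge of $Q_{\{i,j\}}$ then has ratio different from one, so it exchanges the last two elements of $M$. It follows that all rankings in which $M$ ends with $ij$ have colour $a$, and all those in which it ends with $ji$ have colour $b$. Consequently $\Gamma(\{i,j,k\})=\{a,b\}$ for every other $k\in M$. These facets cover $Q_i$ and $Q_j$, so neither $c$ nor $d$ belongs to $\Gamma(i)\cup\Gamma(j)$. By (3), both colours have order two on $Q_{\{i,j\}}$. This contradicts (5) and proves the claim.

Finally, a facet with $\Gamma(S)=\{a,b\}$ contains a two-coloured edge, so $v_S(c)=v_S(d)$. By (3), the union in (4) contains both of $c,d$ or neither. ∎

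**Lemma 3.** *No critical face satisfies (4) for all its facets.*

*Proof.* Suppose that $Q$ does. If $\{i,j\}$ is a layer, then $\Gamma(i)$ and $\Gamma(j)$ cover the four colours and are therefore disjoint. So the colour of a ranking determines the order of that layer. If all layers had size at most two, $Q$ would have at most four rankings, contrary to $\dim Q\ge3$. Fix a layer $M$ with $|M|\ge3$.

The sets $\Gamma(i)$, $i\in M$, cover the four colours. If they were all singletons, then $|M|\ge4$, and three elements with different colours would give a facet with three colours. So some $\Gamma(i)$ has two elements. Put
$$
J_i=\{j\in M:\Gamma(j)\not\subseteq\Gamma(i)\},
$$
and call $i$ *good* if $|\Gamma(i)|=2$ and $|J_i|\ge2$. A good element exists. Indeed, if $|\Gamma(i)|=2$ and $J_i=\{j\}$, then $\Gamma(j)$ is the complement of $\Gamma(i)$ and $J_j=M\setminus\{j\}$.

Let $i$ be good, with $\Gamma(i)=\{a,b\}$. We show that the colour of a ranking in $Q_i$ depends only on which element of $J_i$ comes last.

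Let $S\subseteq M$ contain $i$ and exactly one element $j$ of $J_i$. Then $S\ne M$. If $Q_S\cap Q_i$ had both colours, we would have $\Gamma(S)=\{a,b\}$. As $\Gamma(j)$ meets $\Gamma(S)$, it would contain exactly one of $c,d$, contradicting (4). So $Q_S\cap Q_i$ has one colour. It meets $Q_{\{i,j\}}\cap Q_i$, to which the same argument applies, so this colour depends only on $j$. Call it $f(j)$.

Every ranking of $Q_i$ lies in such a facet $Q_S$: take for $S$ the final segment of $M$ which starts at the last element of $J_i$. Hence $f$ gives the colouring of $Q_i$, and it takes both values $a$ and $b$.

If $k$ belonged to another layer of size at least two, $Q_k$ would contain $a$ and $b$, and so no other colour. The facets $Q_k$ of that layer cover $Q$, so this is impossible. Thus all other layers are singletons, and $|M|\ge4$.

For each $j\in J_i$ there is $k\in J_i$ with $f(k)\ne f(j)$. Then $\Gamma(\{i,j,k\})=\{a,b\}$, so $\Gamma(j)$ meets $\{a,b\}$. We have proved:
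$$
\text{if $i$ is good, then }\Gamma(i)\cap\Gamma(j)\ne\emptyset\text{ for every }j\in M. \tag{6}
$$

Now choose $j,k\in J_i$ with $f(j)=a$ and $f(k)=b$. By (6), the union $\Gamma(i)\cup\Gamma(j)$ has three elements. By (4) we get $\Gamma(\{i,j\})=\{a\}$, so $a\in\Gamma(j)$. Likewise $b\in\Gamma(k)$. Applying (4) to $\{i,j,k\}$ gives, up to exchanging $c$ and $d$,
$$
\Gamma(j)=\{a,c\},\qquad\Gamma(k)=\{b,d\}.
$$
Then $j$ is good, because $i,k\in J_j$. This contradicts (6) for $j$. ∎

**Theorem 1.** *Let $k\ge4$ possible compound conditionals form a partition, and suppose that $\dim V\le2$. Then some square or hexagon $Q$ contains all $k$ colours and satisfies $V(Q)=V$. In particular $k\le6$, and $V$ is also the algebraic set of a partition on three constituents.*

*Proof.* Let $Q$ be a minimal face with at least three colours. By Lemma 1, $V(Q)=V$, and hence all $k$ colours occur in $Q$. Each facet of $Q$ has at most two colours.

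Suppose that $\dim Q\ge3$, and merge colours until four remain. This does not increase $\dim V(Q)$, and it makes $Q$ critical. Lemmas 2 and 3 then contradict each other. So $Q$ is a square or a hexagon.

A hexagon is a copy of the set of rankings of three constituents. For a square, $k=4$ and $V$ is the surface $p_1p_4=p_2p_3$, with the colours suitably numbered. This surface is also obtained from the partition $\{123,132\}$, $\{213,231\}$, $\{312\}$, $\{321\}$. ∎

## 4. The exact AND rules

From now on the colours are the four conjunctions
$$
a=X\wedge Y,\qquad b=X\wedge\overline Y,\qquad c=\overline X\wedge Y,\qquad d=\overline X\wedge\overline Y,
$$
with previsions $z$, $x-z$, $y-z$ and $1-x-y+z$. They correspond to the corners of the unit square, in the cyclic order $a,b,d,c$.

Negating and exchanging the premises generates the eight *symmetries* of the unit square. They preserve exactness. The generators replace $F(x,y)$ by
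$$
y-F(1-x,y),\qquad x-F(x,1-y),\qquad F(y,x).
$$

### 4.1. Four exact pairs

Take two events with constituents $1=AB$, $2=\overline AB$ and $3=A\overline B$. We omit $\overline A\,\overline B$, on which all the conditional events below are void. Table 1 lists four pairs.

| Rule | $X$ | $Y$ | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|---|---|
| $T_P$ | $A\vert B$ | $\overline B\vert(A\vee B)$ | 312 | 123, 132 | 321 | 231, 213 |
| $T_H$ | $A\vert B$ | $B\vert A$ | 123, 132 | 312 | 213 | 321, 231 |
| $R_1$ | $(A\vert B)\vee(B\vert A)$ | $\overline B\vert(A\vee B)$ | 312 | 213, 123, 132 | 321 | 231 |
| $R_2$ | $(A\vert B)\vee(B\vert A)$ | $A\vert(A\overline B\vee\overline AB)$ | 132, 312 | 213, 123 | 321 | 231 |

*Table 1: Four pairs and the rankings of each colour.*

The cyclic order of the hexagon is $123,132,312,321,231,213$. We denote by $G_i$ the face where $i$ is first and by $L_i$ the face where $i$ is last. These are the six edges.

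**Lemma 4.** *The four pairs are exact, and the first two have rules $T_P$ and $T_H$. For $0<x,y<1$, the value $R_1(x,y)$ is the unique solution $z$ between $\max\{x+y-1,0\}$ and $\min\{x,y\}$ of*
$$
z(1-x-y+z)=y(x-z)(y-z), \tag{7}
$$
*and*
$$
R_2(x,y)=y-\frac{y(1-y)}{(1+u)(1+u-y)},
$$
*where $u$ is the unique positive solution of*
$$
1-x=\frac{y(1-y)}{1+u}\left(\frac1{1+u-y}+\frac1{u+y}\right). \tag{8}
$$

*Proof.* In each row, the proper faces of the hexagon are mapped onto the boundary of the unit square. There $z$ is determined, because its lower and upper bounds coincide. It remains to show that the positive weights, up to scaling, correspond bijectively to $(0,1)^2$.

In the first row, $x=w_1/(w_1+w_2)$, $y=w_3/(w_1+w_2+w_3)$ and $z=xy$.

In the second row, $w_2/w_1=(1-x)/x$ and $w_3/w_1=(1-y)/y$, so $z=w_1/(w_1+w_2+w_3)=T_H(x,y)$.

In the third row, normalize the weights to have sum one. Then $w_3=y$ and
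$$
1-x=\frac{w_2y}{1-y}+\frac{w_2y}{1-w_2}.
$$
This increases strictly from $0$ to $1$ as $w_2$ goes from $0$ to $1-y$. Moreover $p_a/p_c=w_1/w_2$ and $p_d/p_b=w_2w_3/w_1$, which gives (7). Between the stated bounds, the left side of (7) increases in $z$ and the right side decreases, so the solution is unique.

In the fourth row, scale the weights to $(u,1-y,y)$. The equality $1-x=p_{321}+p_{231}$ becomes (8), whose right side decreases strictly from $1$ to $0$ on $u>0$. Finally $z=y-p_{321}$. ∎

### 4.2. The general case

**Theorem 2.** *There are exactly seventeen exact AND rules. They are the images of $T_P$, $T_H$, $R_1$ and $R_2$ under the symmetries, and these four orbits have $1$, $4$, $8$ and $4$ elements respectively.*

*Proof.* Let $(X,Y)$ be exact with rule $F$. All four colours occur, because the corners of the unit square are coherent. Also $\dim V\le2$. Otherwise the rational map $w\mapsto(x,y,z)$ would have rank three at some point, and a graph would have interior points.

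*Step 1: no edge joins opposite colours.* An edge with colours $a,d$ would give $F(t,t)=t$ for all $t$. For a positive probability we have $z<x$, and so we would have $x\ne y$. By connectedness, $x-y$ would have constant sign on the positive probabilities. Every coherent assessment is a limit of these, so $(1,0)$ and $(0,1)$ could not both be coherent. The case $b,c$ follows by negating $Y$.

By Theorem 1, some square or hexagon has all four colours. On a square, Step 1 shows that $X$ depends only on one of the two layers of size two and $Y$ only on the other. Then $F=T_P$.

On a hexagon, the colours describe a closed walk on the cycle $a,b,d,c$ which visits every colour. So the hexagon has four or six two-coloured edges.

*Step 2: six two-coloured edges are impossible.* A closed walk of length six on a cycle of length four must reverse direction. After renaming the three constituents and applying a symmetry, $123$ has colour $a$, while $132$ and $213$ have colour $b$. Then $312$ and $231$ have colours in $\{a,d\}$. So $321$ has colour $c$, and the rankings of colour $d$ are $312$, or $231$, or both. By (2),
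$$
\frac{p_{312}}{p_{321}}=\frac{w_1}{w_2},\qquad
\frac{p_{231}}{p_{321}}=\frac{w_1+w_2}{w_1+w_3}.
$$
Consider the two families of weights
$$
(t,\,1-t,\,\varepsilon)\qquad\text{and}\qquad(1,\,\varepsilon t,\,\varepsilon(1-t)). \tag{9}
$$
In each family, $(x,y)$ is smooth near $(t,\varepsilon)=(\frac12,0)$ and equals $(1,t)$ at $\varepsilon=0$. The implicit function theorem gives in each family a curve $t(\varepsilon)\to\frac12$ on which $y=\frac12$. Every initial portion of either curve attains all $x<1$ sufficiently close to $1$.

By exactness, $p_d/p_c$ is a function of $(x,y)$, so its limits along the two curves must agree. In the three cases for $d$, the limits are $1,2,3$ along the first curve and $\infty,1,\infty$ along the second. This is a contradiction.

*Step 3: four two-coloured edges.* Up to renaming the constituents, the two edges with a single colour are
$$
\{G_1,G_2\},\qquad\{G_1,L_1\},\qquad\{G_1,L_3\},\qquad\text{or}\qquad\{L_2,L_3\}.
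$$
The colours occupy four arcs in cyclic order, so they are determined up to a symmetry. These are the four rows of Table 1. By Lemma 4, the assessments on this hexagon and its faces already cover every $(x,y)$. Hence $F$ lies in the orbit of the corresponding rule.

*Step 4: the orbits.* Let $\sigma$ be a side of the unit square, and let $\gamma,\gamma'$ be the two colours not on it. Call $\gamma$ *negligible at* $\sigma$ if $p_\gamma/p_{\gamma'}\to0$ as $(x,y)$ approaches the midpoint of $\sigma$ perpendicularly. This notion depends only on the rule.

In Table 1 each side comes from one edge, and the limit can be computed along a curve as in (9). At an edge $L_i$, the four other rankings have order one. At an edge $G_i$, a ranking has order one if $i$ is second and order two if $i$ is last. The negligible colours are therefore as follows.

- For $T_P$: none.
- For $T_H$: $c$ at the side $bd$, and $b$ at the side $cd$.
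- For $R_1$: $a$ at the side $bd$.
- For $R_2$: $b$ at the side $ac$, and $a$ at the side $bd$.

They form the empty set, an opposite pair, a singleton and an adjacent pair. So the four orbits are distinct.

The product is fixed by all symmetries. A symmetry fixing $T_H$ must fix the corner $d$, so the stabilizer of $T_H$ is generated by the exchange of $X$ and $Y$. A symmetry fixing $R_1$ must fix $a$ and preserve the side $bd$, so it is the identity. A symmetry fixing $R_2$ must preserve $\{a,b\}$, so it is the identity or the negation of $Y$. The latter does fix $R_2$, as we see by exchanging the constituents $2$ and $3$. The orbit sizes are thus $1,4,8,4$. ∎

**Corollary 1.** *The commutative exact AND rules are $T_P$, $T_H$ and*
$$
T^*(x,y)=x+y-1+T_H(1-x,1-y).
$$
*The only exact AND rules which are t-norms are $T_P$ and $T_H$.*

*Proof.* The exchange of $X$ and $Y$ fixes the colours $a$ and $d$. It cannot stabilize a rule in the orbit of $R_1$, where stabilizers are trivial. Nor can it stabilize one in the orbit of $R_2$, where the nontrivial stabilizing symmetry fixes no colour. In the orbit of $T_H$, it stabilizes exactly the two rules obtained by sending $d$ to $d$ or to $a$. These are $T_H$ and $T^*$.

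It is well known that $T_P$ and $T_H$ are t-norms. For $xy<1$ we have $T^*(x,y)=xy(2-x-y)/(1-xy)$, and
$$
T^*\big(\tfrac13,T^*(\tfrac12,\tfrac12)\big)=\tfrac16\ne\tfrac{133}{795}=T^*\big(T^*(\tfrac13,\tfrac12),\tfrac12\big).
$$
So $T^*$ is not associative. ∎

**Remark 2.** If $X$ and $Y$ are both conditional events, exactly five rules occur: $T_P$ and the orbit of $T_H$. Indeed, on a hexagon a conditional event is constant or has one of the forms "$i$ is first", "$i$ is not first" and "$i$ precedes $j$". The premise "$1$ is not last" of the last two rows of Table 1 is none of these, and neither is its negation. The other twelve rules therefore need a compound premise.

## 5. Reversed inference: from the Hamacher rule to the biconditional

The product arises from quite different pairs, for instance from incompatible antecedents and from the pair $(H,\,A|H)$. In this section we show that the Hamacher product has only one source.

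**Theorem 3.** *Let $X,Y$ be compound conditionals for which the four conjunctions $a,b,c,d$ are possible. Suppose that $z=T_H(x,y)$ for every positive probability on the constituents. Then there are events $A,B$ such that $X=A|B$ and $Y=B|A$. In particular, $X\wedge Y$ is the biconditional event $AB|(A\vee B)$.*

*Proof.* The hypothesis reads $z(x+y)=xy(1+z)$. It gives $p_bp_c=z(z-xy)$ and $zp_d=(1+z)(z-xy)$, and therefore
$$
p_a^2\,p_d=p_b\,p_c\,(1+p_a). \tag{10}
$$
By Lemma 1 these identities hold on every face. So a face contains both $a$ and $d$ if and only if it contains both $b$ and $c$. Call such a face *full*. A face which is not full has at most two colours.

Let $Q$ be the set of all rankings. Comparing orders in (10) gives
$$
2v_S(a)+v_S(d)=v_S(b)+v_S(c) \tag{11}
$$
for every facet $Q_S$. Solving (11) with values in $\{0,1\}$, we obtain:

$(*)$ If all four orders are at most one and $Q_S$ is not full, then $\Gamma(S)$ is $\{d\}$, $\{a,b\}$ or $\{a,c\}$.

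As before, let $G_k$ and $L_k$ be the facets where $k$ is first and last. Statement $(*)$ applies to every $L_k$.

Call a colouring *standard* if the constituents are divided into classes $E_0,E_1,E_2,E_3$, the last three nonempty, such that
$$
X=E_1|(E_1\vee E_2),\qquad Y=E_1|(E_1\vee E_3).
$$
This is the desired conclusion, with $A=E_1\vee E_3$ and $B=E_1\vee E_2$. Table 2 gives the colours of $G_k$ and $L_k$ in a standard colouring.

| Class of $k$ | $E_0$ | $E_1$ | $E_2$ | $E_3$ |
|---|---|---|---|---|
| $G_k$ | full | $\{a\}$ | $\{c,d\}$ | $\{b,d\}$ |
| $L_k$, if $k$ is alone in its class | full | $\{d\}$ | $\{a,b\}$ | $\{a,c\}$ |
| $L_k$, otherwise | full | full | full | full |

*Table 2: Colours of the facets $G_k$ and $L_k$ in a standard colouring.*

We prove by induction on $m\ge3$ that our colouring is standard. Let $D$ be the set of those $j$ for which $L_j$ is full.

*Case (i): $D=\emptyset$.* This includes the base case $m=3$. Put $k$ in $E_1$, $E_2$ or $E_3$ according to whether $L_k$ has colours $\{d\}$, $\{a,b\}$ or $\{a,c\}$. Each class is nonempty, since $d$, $b$ and $c$ occur.

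Let $S\subseteq E_1\cup E_2$ meet both classes. The facet $Q_S$ contains $d$ and not $c$, so it does not contain $a$. It contains a ranking ending in $E_2$, which must then have colour $b$. By (3), $v_S(b)=v_S(d)=0$ and $v_S(c)=|S|$. So (11) shows that $|S|$ is even. In particular no such $S$ has three elements, and hence $|E_1|=|E_2|=1$. Symmetrically $|E_3|=1$.

Write $E_l=\{l\}$. We have just seen that $312$ has colour $b$, so $132$ has colour $a$. Symmetrically $213$ has colour $c$ and $123$ has colour $a$. The two remaining rankings have colour $d$. This colouring is standard.

*Case (ii): $D\ne\emptyset$.* Then $m\ge4$. By induction, each full $L_j$ and each full $G_k$ carries a standard colouring of the rankings of the other $m-1$ constituents.

*Step 1: the classes.* Let $j\in D$ and $k\ne j$. If $G_k$ is full, we can read the colours of $G_k\cap L_j$ from Table 2 both within $L_j$ and within $G_k$. The only entry which the first row shares with the other rows is "full". So $k$ has class $E_0$ in $L_j$.

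If $G_k$ is not full, then $k$ does not have class $E_0$ in $L_j$. In this case $G_k$ has at most two colours, so it contains only one of the sets $\{a\}$, $\{c,d\}$, $\{b,d\}$, and this set determines the class of $k$.

Thus the class of $k$ does not depend on $j\in D\setminus\{k\}$. If $D=\{k\}$, we put $k$ in $E_0$. We obtain a standard colouring $\chi_0$ of all rankings, which agrees with our colouring $\chi$ on every $L_j$ with $j\in D$. Moreover, under $\chi$ the facet $G_k$ has exactly the colours $\{c,d\}$ for $k\in E_2$ and $\{b,d\}$ for $k\in E_3$.

*Step 2: the facets $L_i$ with $i\notin D$.* Let $j\in D$. We first show that $Q_{\{i,j\}}$ is not full. Its vector of previsions is $t\Phi'+(1-t)\Phi''$, where $t=w_i/(w_i+w_j)$. Here $\Phi'$ and $\Phi''$ are the vectors for the rankings ending with $ij$ and with $ji$, and they do not depend on $t$. The vector $\Phi''$ has a zero coordinate, because $i\notin D$.

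If the facet were full, varying $t$ would therefore give a nondegenerate segment in the surface
$$
z(x+y-xy)=xy,\qquad0<x,y,z<1 .
$$
The coefficient of $t^3$ shows that one of $x,y,z$ is constant on that segment. The equation is equivalent to $1/z+1=1/x+1/y$, so the other two coordinates lie on a nondegenerate hyperbola. A hyperbola contains no segment, so the facet is not full.

By Table 2 applied within $L_j$, the element $i$ is the only member of $E_l\setminus\{j\}$ for some $l\in\{1,2,3\}$. This holds for each $j\in D$. A second member of $E_l$ would have to be the only element of $D$, and we placed such an element in $E_0$. Hence $E_l=\{i\}$.

Since $L_j$ is full, (3) shows that all orders on $Q_{\{i,j\}}$ are at most one. By $(*)$ and Table 2, this facet has colours $\{d\}$, $\{a,b\}$ or $\{a,c\}$ for $l=1,2,3$ respectively. It meets $L_i$, to which $(*)$ also applies.

- If $l=1$, then $L_i$ contains $d$, so it has only the colour $d$.
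- If $l=2$, then $L_i$ contains $a$ or $b$, so it does not contain $d$. It meets $G_k$ for $k\in E_3$, so it contains $b$. Its colours are therefore $\{a,b\}$.
- If $l=3$, then symmetrically $L_i$ has colours $\{a,c\}$.

In particular, $\chi$ and $\chi_0$ give the colour $d$ to exactly the same rankings.

*Step 3: for $k\in E_1$, the facet $G_k$ has only the colour $a$.* For $S=N\setminus\{k\}$, the order $v_S(\pi)$ is the number of elements before $k$ in $\pi$. Choose $j\in D\setminus\{k\}$. The standard facet $L_j$ contains a ranking of colour $a$ with $k$ first, and rankings of colours $b$ and $c$ with $k$ second. Thus $v_S(a)=0$ and $v_S(b),v_S(c)\le1$.

In every ranking of colour $d$, the element $k$ is preceded by members of both $E_2$ and $E_3$. Thus $v_S(d)\ge2$. Now (11) forces $v_S(b)=v_S(c)=1$, which proves the assertion.

*Step 4: $\chi=\chi_0$.* By symmetry it remains to treat a ranking in $L_i$, where $i\notin D$ and $E_2=\{i\}$. Both colourings give it the colour $a$ or $b$. Let $k$ be its first element. If $k\in E_1$, both give $a$. If $k\in E_3$, both give $b$.

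Suppose that $k\in E_0$. Then $G_k$ is full. This follows from Step 1 unless $D=\{k\}$. In that case, by Step 2, $G_k$ meets facets with colours $\{d\}$, $\{a,b\}$ and $\{a,c\}$. So it contains $a$ and $d$, or $b$ and $c$, and again it is full.

Thus $\chi$ and $\chi_0$ are both standard on $G_k$, and they have the same rankings of colour $d$. In a standard colouring, these rankings determine those of colour $a$, as follows. The class $E_1$ consists of the elements which are never first in a ranking of colour $d$. The set $E_2\cup E_3$ consists of the elements which occupy one of the first two places in some ranking of colour $d$ whose third element is in $E_1$. Finally, a ranking has colour $a$ exactly when its first element of $E_1\cup E_2\cup E_3$ lies in $E_1$. Hence the two colourings agree on our ranking. ∎

**Corollary 2.** *If $(X,Y)$ is exact and its rule is a t-norm, then either $z=xy$ for every coherent assessment, or $X=A|B$ and $Y=B|A$ for some events $A,B$.*

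*Proof.* Combine Corollary 1 and Theorem 3. ∎

## 6. Two-premise centering with a precise conclusion

For conditional events, the prevision $\mu$ of the iterated conditional $Y|X$ satisfies the product formula $z=\mu x$ [13]; see [1] for a comparison with other notions of iteration. For compound conditionals with $x>0$, we take $\mu=z/x$ as the definition.

**Corollary 3.** *Suppose that every $(x,y)\in[0,1]^2$ is coherent for $\{X,Y\}$. Then $(x,y)$ determines $\mu$ whenever $x>0$ if and only if the pair is exact. In that case $\mu=F(x,y)/x$, where $F$ is one of the seventeen rules. The formula $\mu=y/(x+y-xy)$ holds for all coherent assessments with $x>0$ if and only if the inference goes from $\{A|B,\,B|A\}$ to $(B|A)|(A|B)$ for some events $A,B$.*

*Proof.* For $x>0$ the numbers $z$ and $\mu$ determine each other, and $x=0$ forces $z=0$. The assertions now follow from Lemma 4 and Theorems 2 and 3. ∎

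**Remark 3.** Rational premises can force an irrational conclusion. Assess $x=y=\frac12$ for the pair in the third row of Table 1. Equation (7) becomes $z^2+z=\frac14$, so the only coherent prevision for the conclusion of centering is $\mu=\sqrt2-1$.

## 7. Conclusions

For two freely assessable Boolean compounds of conditional events, logical dependencies can make the prevision of the conjunction a function of the previsions of the conjuncts in exactly seventeen ways. All of them already appear on the three constituents $AB$, $\overline AB$ and $A\overline B$ on which the biconditional event is not void. The Hamacher product is the only t-norm among them other than the product, and it characterizes the pair $(A|B,\,B|A)$.

Three questions remain open. We have not determined all the pairs which realize $T_P$, $R_1$ or $R_2$. We do not know whether Theorem 1 has an analogue for three or more degrees of freedom, which would bear on rules with more premises. Finally, our results do not cover premises which are themselves iterated conditionals.
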